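# The Exact Convergence Rate of Alternating Minimization for Low-tubal-rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tubal-Alt-Min completes a third-order tensor of low tubal-rank by alternating between two tensor least squares problems. Its speed has so far been bounded up to unspecified constants or estimated from experiments. In this paper, we compute it. Consider an $m\times n\times k$ tensor of tubal-rank $r$ whose elements are observed independently with probability $p$. We prove that 1) the local convergence rate of the plain algorithm, without sample splitting or regularization, is asymptotically an explicit algebraic function of $r/m$, $r/n$ and $p$; 2) this function is below one as soon as the expected number of samples exceeds the $rk(m+n-r)$ degrees of freedom, with no logarithmic factor; and 3) unconstrained alternating minimization on the circular matrix of the tensor has the same limiting rate. The first two results hold for deterministic tensors under a flatness condition. All three hold for Gaussian factors when $rk\gg\log^3(mnk)$. This covers fixed $m,n,r$ with long tubes, as well as matrices of polylogarithmic rank.

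## I. Introduction

Videos, seismic records and network measurements are naturally stored as third-order tensors, often with many elements missing. The low-tubal-rank model [2] treats such an array as a low-rank matrix whose scalars are tubes, multiplied by circular convolution. For an incoherent $n\times n\times k$ tensor, convex optimization recovers the missing elements from $O(nrk\log^2(nk))$ samples [3], [4].

Liu, Aeron, Aggarwal and Wang [1] proposed a faster method, Tubal-Alt-Min, building on alternating minimization for matrices [5], [6]. They analyze a version with fresh samples, medians and smoothing, and state a sampling complexity of $O(nr^2k\log^3 n)$. Their experiments use the plain algorithm without these devices. They fit a convergence rate of $10^{-0.4423\,\mathrm{Iter}}$ in one setting, and note that the observed rate is constant although the available bound depends on the condition number. This raises a question: *what is the convergence rate of plain Tubal-Alt-Min, as a function of the size, the tubal-rank and the sampling rate?*

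Existing results do not answer this even for matrices. The local rate of alternating minimization is known to be the spectral radius of an operator that depends on the instance [7], [8], and this radius has been bounded in rank one [9]. Recent guarantees for matrix completion need on the order of $nr\log n$ samples or more and do not identify this rate [10], [11]. The closest work is by Vu, Chunikhina and Raich [12]. They estimate the rate of iterative hard thresholding from a limiting spectral distribution, and suggest alternating minimization for future study.

There are three obstacles: 1) near the number of degrees of freedom, sampling is far from an isometry on the tangent space; 2) the rate is an extreme eigenvalue, which a limiting distribution does not control (see [13]); and 3) the two least squares subspaces intersect, and removing the intersection is a nonlinear operation on the sampling pattern.

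First, we find the rate and prove matching upper and lower bounds. The formula involves neither the singular values nor $k$. For square tensors of small relative rank, with $d$ samples per degree of freedom, it reduces to $1-(1-1/d)^2$.

Second, we deduce that the threshold for local convergence is the number of degrees of freedom, with leading constant one. The guarantees of [1], [3]–[6] are global and assume only ordinary incoherence. Ours are local and use a stronger condition, which we show cannot be replaced by ordinary incoherence.

Third, we revisit the comparison in [1, Sec. IV-A] between completing a tensor and completing its circular matrix. For Gaussian factors, dropping the circulant constraint does not change the limiting rate.

Section II gives the notation and Section III states the problem. Section IV presents the results, Section V evaluates the formula, and Section VI concludes. Detailed proofs are in the Appendix.

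## II. Notations and Preliminaries

### A. Low-tubal-rank Tensor Model

The third index of a tensor ranges over $\mathbb Z_k$. Its *Fourier slices* are the frontal slices of its discrete Fourier transform along this index. The t-product $*$ multiplies corresponding Fourier slices, and $\dagger$ takes their conjugate transposes.

Throughout, every Fourier slice of $\mathcal T\in\mathbb R^{m\times n\times k}$ has rank exactly $r$. In the reduced t-SVD $\mathcal T=\mathcal U*\Theta*\mathcal V^\dagger$, the tensor $\Theta\in\mathbb R^{r\times r\times k}$ is then invertible. We put
$$N=mnk,\qquad \alpha=r/m,\qquad \beta=r/n,\qquad \delta=\alpha+\beta-\alpha\beta .$$
Such tensors form a manifold of dimension $\delta N=rk(m+n-r)$.

Identify tensors with vectors in $\mathbb R^N$, and define
$$P\mathcal Z=\mathcal U*\mathcal U^\dagger*\mathcal Z,\qquad Q\mathcal Z=\mathcal Z*\mathcal V*\mathcal V^\dagger .$$
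These are commuting orthogonal projections. The traces of $P$, $Q$ and $PQ$ are $\alpha N$, $\beta N$ and $\alpha\beta N$. The projection onto the tangent space is $E=P+Q-PQ$.

**Definition 1 (Flatness).** Let $\|\cdot\|_\infty$ be the largest absolute entry of an $N\times N$ matrix. The flatness parameter of $\mathcal T$ is
$$\nu=\delta^{-1}\max\{\|P-\alpha I\|_\infty,\ \|Q-\beta I\|_\infty,\ \|PQ-\alpha\beta I\|_\infty\}.\tag{1}$$

Small $\nu$ is a tubal analogue of the strong incoherence of Candès and Tao [14].

### B. Circular Matrices

The circular matrix $T^c\in\mathbb R^{mk\times nk}$ has entries $T^c((i,s),(j,t))=\mathcal T(i,j,s-t)$ and rank $rk$. This construction turns t-products into matrix products and respects transposes. For a set $\Omega$ of tensor positions, $\Omega^c$ denotes the set of all their copies in the circular matrix.

## III. Problem Statement and Algorithm

### A. Problem Statement

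Each position belongs to $\Omega$ independently with probability $p$. Let $D$ be the coordinate projection onto $\Omega$. We observe $D\mathcal T$ and run the simplified algorithm of [1, Sec. V].

> **Algorithm 1: Plain Tubal-Alt-Min.** Given $\mathcal X_0\in\mathbb R^{m\times r\times k}$, for $\ell=1,2,\dots$ set
>
> 1. $\mathcal Y_\ell\leftarrow\arg\min_{\mathcal Y}\|D(\mathcal X_{\ell-1}*\mathcal Y^\dagger-\mathcal T)\|_F$,
> 2. $\mathcal X_\ell\leftarrow\arg\min_{\mathcal X}\|D(\mathcal X*\mathcal Y_\ell^\dagger-\mathcal T)\|_F$.

**Definition 2 (Local rate).** Algorithm 1 *converges locally at rate $\rho$* if, for every $\mathcal X_0$ in some neighborhood of $\mathcal U$, all minimizers are unique and $\mathcal X_\ell*\mathcal Y_\ell^\dagger\to\mathcal T$, and if over this neighborhood
$$\sup_{\mathcal X_0}\ \limsup_{\ell\to\infty}\|\mathcal X_\ell*\mathcal Y_\ell^\dagger-\mathcal T\|_F^{1/\ell}=\rho .$$

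### B. The Rate as an Angle

The following is the tubal form of a standard linearization [7], [8]. It is proved in Appendix C.

**Lemma 1.** If $D$ is injective on $\operatorname{ran}E$, then Algorithm 1 converges locally at rate
$$\rho=\max\big\{|\langle Dv_1,Dv_2\rangle|^2:\ v_1\in\operatorname{ran}P,\ v_2\in\operatorname{ran}Q,\ \|Dv_i\|=1,\ PQDv_i=0\big\}<1.\tag{2}$$

Thus $\rho$ is the squared cosine of the smallest nonzero principal angle between the two sampled subspaces.

## IV. Performance of the Algorithm

### A. Convergence Rate and Sampling Complexity

For $\delta<p<1$, let $y_0=(p-\alpha)(p-\beta)$ and
$$F(y)=\frac{\big[\alpha(1-\delta)(p-\beta)+(1-p-\alpha+\alpha\beta)y\big]\big[\beta(1-\delta)(p-\alpha)+(1-p-\beta+\alpha\beta)y\big]}{y\,\big(p(1-\delta)-y\big)^2}.$$
Define
$$\boxed{\ \rho_*(\alpha,\beta,p)=\min_{0<y\le y_0}F(y).\ }\tag{3}$$

We have $p(1-\delta)-y_0=(1-p)(p-\alpha\beta)$. At $y_0$, the two brackets equal this number times $p-\beta$ and $p-\alpha$, respectively. It follows that
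$$F(y_0)=1,\qquad F'(y_0)=\frac{(p-\delta)(1+p-\alpha-\beta)}{(1-p)(p-\alpha\beta)\,y_0}>0.\tag{4}$$
Hence the minimum is interior, and $\rho_*<1$ for every $p>\delta$.

**Theorem 1.** Fix $\theta\in(0,1)$. Consider a sequence of tensors and sampling rates with $N\to\infty$, $\nu\log N\to0$, and
$$\theta\le\alpha/\beta\le1/\theta,\qquad (1+\theta)\delta\le p\le1-\theta.\tag{5}$$
For every $\epsilon>0$, with probability tending to one, Algorithm 1 converges locally at a rate $\rho<1$ satisfying
$$|\rho-\rho_*(\alpha,\beta,p)|\le\epsilon .$$

The proof is in Appendix B. Each $y\in(0,y_0)$ gives a quadratic form whose positivity implies $\rho\le F(y)$. We prove approximate positivity in expectation on vectors that are low-degree polynomials in the sampling pattern, and then transfer it to all vectors. For the lower bound, we compute a resolvent trace for small $y$ and show that it has a branch point at $\rho_*$.

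We say that $\mathcal T$ has *Gaussian factors* if $\mathcal T=\mathcal X*\mathcal Y^\dagger$, where the elements of $\mathcal X$ and $\mathcal Y$ are independent standard normal variables, independent of $\Omega$. This is the synthetic model of [1].

**Corollary 1.** Let $\mathcal T$ have Gaussian factors, with $N\to\infty$ and $rk/\log^3N\to\infty$.

1. Under (5), the conclusion of Theorem 1 holds.
2. If $p\le(1-\theta)\delta$, then with probability tending to one $\mathcal T$ is not isolated among the tubal-rank-$r$ completions of $D\mathcal T$.

**Remark 1.** For $m=n$, write the numerator of $F$ as $(c_0+c_1y)^2$. The minimizer then solves
$$c_1y^2+\big(c_1p(1-\delta)+3c_0\big)y=c_0\,p(1-\delta).$$

**Remark 2.** If $p\to0$, $\alpha/p\to s$ and $\beta/p\to t$, with $s+t<1$, then
$$\rho_*\to\Big(\sqrt{s(1-t)}+\sqrt{t(1-s)}\Big)^2.$$
This is Wachter's edge for the squared canonical correlations of independent Gaussian samples [15]. Taking $s=t=1/(2d)$ gives $1-(1-1/d)^2$.

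**Remark 3.** The tensor incoherence condition of [1] cannot replace flatness. Let the first frontal slice of $\mathcal T$ be all ones and the others zero. This tensor has the best possible coherence, $\mu_0=1$. If $m,n$ and $p<1$ are fixed and $k\to\infty$, some frontal slice is entirely unobserved with probability tending to one. Adding a small constant to that slice changes neither the data nor the tubal-rank.

**Remark 4.** For matrices, the optimal overrelaxation parameter is $2/(1+\sqrt{1-\rho})$, and [8] estimates $\rho$ during the run. Theorem 1 with $k=1$ supplies its limiting value in advance.

### B. Comparison with Matrix Completion

One can ignore the tensor structure and apply the matrix algorithm, with rank $rk$, to $T^c$ and $\Omega^c$. If one factor is circulant, the least squares objective is invariant under cyclic shifts, so a unique minimizer is also circulant. The non-circulant matrices in [1, Sec. IV-A] are feasible points and need not be minimizers.

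What remains open is the behavior of non-circulant perturbations. The matrix problem has $k$ times as many unknowns, but its pattern contains no additional randomness. In particular, Theorem 1 does not apply to it directly.

**Theorem 2.** Let $\mathcal T$ have Gaussian factors, with $N\to\infty$ and $rk/\log^3N\to\infty$, and assume (5). For every $\epsilon>0$, with probability tending to one, unconstrained matrix alternating minimization on $(T^c,\Omega^c)$ converges locally at a rate within $\epsilon$ of $\rho_*(\alpha,\beta,p)$.

Corollary 1 and Theorem 2 are proved in Appendix F.

## V. Evaluation

We evaluate (3) for the synthetic setting of [1], where $m=n=200$, $r=10$ and $\delta=0.0975$. These are values of the formula, and no simulations are reported here.

| Sampling rate $p$ | 0.10 | 0.15 | 0.25 | 0.50 | 0.75 | 0.95 |
|---|---|---|---|---|---|---|
| $\rho_*$ | 0.9993 | 0.855 | 0.554 | 0.215 | 0.080 | 0.018 |
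| Iterations per decimal digit | about 3200 | 14.7 | 3.9 | 1.5 | 0.9 | 0.6 |

The formula is consistent with the poor recovery reported in [1] at $5\%$ and $10\%$ sampling. The first is below the threshold, and the second is so close to it that ten iterations achieve almost nothing.

At $50\%$ sampling, the formula gives $10^{-0.667\,\mathrm{Iter}}$, which is faster than the fitted $10^{-0.4423\,\mathrm{Iter}}$. That fit uses the first ten iterations at a finite size, including the initial transient, whereas Theorem 1 describes the tail of the iteration.

## VI. Conclusions

We determined the limiting local rate of plain Tubal-Alt-Min for flat tensors and showed that local convergence persists down to the number of degrees of freedom. For Gaussian factors, the unconstrained circular matrix problem has the same rate. We have not estimated the size of the basin of attraction, and we make no claim about convergence from a random start.

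## Appendix

Appendix A develops the estimates on low-degree polynomials, and Appendix B reduces Theorem 1 to two bounds. Appendix C proves Lemma 1. The upper and lower bounds are proved in Appendices D and E. Appendix F treats Gaussian factors.

Studying a random matrix through its action on low-degree polynomials is a known method; see [16], [17]. Our quadratic forms are modeled on Lehner's variational approach to norms of free operators [18]. We prove all the estimates that we need.

### A. Additional Definitions and Lemmas

In Appendices A, B, D and E, $P$ and $Q$ may be any commuting orthogonal projections on $\mathbb C^N$ such that $P,Q,PQ$ have traces $\alpha N,\beta N,\alpha\beta N$. We assume (5), $\nu\log N\to0$ and $\delta N\to\infty$, and we take $N$ large. Positive constants $c,C$ may change from line to line. An event has *overwhelming probability* if it fails with probability $o(N^{-K})$ for every $K$.

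Put
$$E_0=PQ,\quad E_1=P-E_0,\quad E_2=Q-E_0,$$
$$w=\alpha\beta,\quad a=\alpha-w,\quad b=\beta-w,\quad u=1-p.$$
Choose integers $q$ with $q/\log N\to\infty$ and $q\nu\to0$, and set $\sigma=3q\nu\delta=o(p)$.

For $x\in[N]$ and $A\subset[N]$, let
$$\xi_x=\frac{1_{x\in\Omega}-p}{\sqrt{pu}},\qquad \xi^A=\prod_{x\in A}\xi_x .$$
For vector-valued functions of $\Omega$, norms and inner products include an expectation unless stated otherwise. The functions $e_x\xi^A$ form an orthonormal basis, and $e_x\xi^A$ has *degree* $|A|$. Deterministic matrices do not raise the degree, and $D$ raises it by at most one.

Let $\Pi$ be the orthogonal projection onto the span of $\{e_x\xi^A:x\in A\}$.

**Lemma 2.** Let $E'$ be one of $E_0,E_1,E_2,E,I-E_0$, and let $\tau=N^{-1}\operatorname{tr}E'$. If $f$ has degree at most $q$ and $E'f=f$, then
$$\|\Pi f\|^2\le(\tau+\sigma)\big(\|f\|^2-\|\mathbb Ef\|^2\big).$$

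*Proof.* Write $f=\sum_Af_A\xi^A$ with $f_A\in\operatorname{ran}E'$. The operator $\Pi$ restricts $f_A$ to the coordinates in $A$, so it annihilates $f_\emptyset=\mathbb Ef$. By (1), $\|E'-\tau I\|_\infty\le3\nu\delta$. The principal submatrix of $E'$ on $A$ therefore has norm at most $\tau+\sigma$. Hence the restriction of $f_A$ has squared norm at most $(\tau+\sigma)\|f_A\|^2$. Sum over $A\ne\emptyset$. ∎

**Lemma 3.** For $s<p$, put $\psi(s)=s(1-s)/(p-s)$. Every $f$ satisfies
$$\|\Pi Df\|^2=u\|Df\|^2,\qquad \psi(s)\|Df\|^2\ge s\|f\|^2-\|\Pi f\|^2 .$$

*Proof.* The space is the orthogonal sum of the planes spanned by $e_x\xi^A$ and $e_x\xi^{A\cup\{x\}}$, where $x\notin A$. On each plane, $\Pi$ projects onto $(0,1)$ and $D$ projects onto $(\sqrt p,\sqrt u)$. This gives the first claim. The second follows from
$$\psi(s)\,|\sqrt p f_0+\sqrt u f_1|^2-s|f_0|^2+(1-s)|f_1|^2=\frac{|s\sqrt u f_0+(1-s)\sqrt p f_1|^2}{p-s}.\qquad∎$$

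**Lemma 4.** Let $Y$ be a random Hermitian matrix of order at most $2N$ whose entries have degree at most two. Suppose that $c_1\le\langle f,Yf\rangle\le c_2$ for all unit $f$ of degree at most $q-1$, where $c_1<c_2$ are fixed real numbers. For each fixed $\epsilon>0$, the spectrum of $Y$ lies in $[c_1-\epsilon,c_2+\epsilon]$ with overwhelming probability.

*Proof.* After a shift, we may assume $c_1=-c_2$. The compression of multiplication by $Y$ to degree at most $q-1$ has norm at most $c_2$. Let $j=\lfloor(q-1)/2\rfloor$. On constant vectors, the $j$-th power of this compression agrees with $Y^j$. Thus $\mathbb E\operatorname{tr}Y^{2j}\le2Nc_2^{2j}$. By Markov's inequality, the failure probability is at most $2N(1+\epsilon/c_2)^{-2j}$. ∎

**Lemma 5.** If $f$ has degree at most $q$ and $Ef=f$, then
$$cp\|f\|^2\le\|Df\|^2\le4p\|f\|^2.\tag{6}$$
Moreover, for a suitable $c>0$, the following event, stated in the Euclidean norm, has overwhelming probability:
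$$\mathcal G=\{\|Dv\|^2\ge cp\|v\|^2\text{ for all }v\in\operatorname{ran}E\}.$$

*Proof.* Lemma 2 gives $\|\Pi f\|^2\le(\delta+\sigma)\|f\|^2$. Lemma 3 with $s=(p+\delta+\sigma)/2$ then gives
$$\|Df\|^2\ge\frac{(p-\delta-\sigma)^2}{4p}\|f\|^2\ge cp\|f\|^2 .$$
Taking $s=-p$ gives the upper bound. For the last claim, apply Lemma 4 to $EDE/p$ on $\operatorname{ran}E$. ∎

### B. Proof of Theorem 1

**Theorem 3.** Under the assumptions of Appendix A, define $\rho$ by (2) on $\mathcal G$. For every $\epsilon>0$:

1. $\rho\le\rho_*+\epsilon$ with overwhelming probability;
2. $\rho\ge\rho_*-\epsilon$ with probability tending to one.

For tensors, $\delta N\ge k\max(m,n)\ge\sqrt N$. Also, (2) has the same value over $\mathbb R$ and $\mathbb C$ when $P,Q$ are real. Theorem 1 therefore follows from Lemma 1, Lemma 5 and Theorem 3.

*Proof of Theorem 3.* It suffices to treat subsequences along which $p$, $\alpha/p$ and $\beta/p$ converge. Put $y=p^2\eta$ and $\eta_0=\lim y_0/p^2>0$. After cancelling $p^4$ in $F(p^2\eta)$, all coefficients converge. The factor $1-\delta-p\eta$ in the denominator is at least $u(p-w)/p\ge c$ for $y\le y_0$. Denote the limiting rational function by $F_\infty(\eta)$. By (5), there are two cases.

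- If $\alpha/p$ and $\beta/p$ tend to zero, then $F_\infty(\eta)\to0$ as $\eta\downarrow0$. Thus $\rho_*\to0=\inf F_\infty$, and claim 2 is trivial.
- If both limits are positive, then both rescaled brackets are bounded below, since they are affine and bounded below at the endpoints. So $F(p^2\eta)\ge c/\eta$, and $\rho_*\to\min_{(0,\eta_0]}F_\infty$. By (4) and (5), $F_\infty'(\eta_0)>0$. The minimum is therefore attained in $(0,\eta_0)$.

Claim 1 now follows from Lemma 8 below, and claim 2 in the second case from Lemma 10. ∎

### C. From Tensor Least Squares to Alternating Projections

*Proof of Lemma 1.* Replacing $\mathcal X$ by $\mathcal X*\mathcal R$, with $\mathcal R$ invertible, does not change the subsequent products. Near $\mathcal U$, we may therefore replace $\mathcal X$ by $\mathcal X*(\mathcal U^\dagger*\mathcal X)^{-1}$, which has the form $\mathcal U+\mathcal A$ with $\mathcal U^\dagger*\mathcal A=0$. The map $\mathcal A\mapsto v_2=\mathcal A*\Theta*\mathcal V^\dagger$ identifies these perturbations with $\operatorname{ran}E_2$.

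Since $D$ is injective on $\operatorname{ran}P$ and $\operatorname{ran}Q$, both least squares problems have unique solutions near the true factors, and these depend analytically on the fixed factor. One iteration followed by normalization is thus an analytic map $\Phi$ of $\mathcal A$, with $\Phi(0)=0$.

To first order, the error after the first step is $v_1+v_2$, where $v_1\in\operatorname{ran}P$ and the normal equations give $PD(v_1+v_2)=0$. After the second step it is $v_1+v_2'$, where $v_2'\in\operatorname{ran}Q$ and $QD(v_1+v_2')=0$. Let $P_D,Q_D$ be the orthogonal projections onto $D\operatorname{ran}P$ and $D\operatorname{ran}Q$. Then
$$Dv_2'=Q_DP_DDv_2 .$$
Normalization replaces $v_2'$ by $E_2v_2'$. Hence $\Phi'(0)$ is similar to the map induced by $Q_DP_D$ on $D\operatorname{ran}Q/D\operatorname{ran}E_0$, whose spectral radius is (2). Injectivity gives $D\operatorname{ran}P\cap D\operatorname{ran}Q=D\operatorname{ran}E_0$, so $\rho<1$.

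We use the linear convergence theorem [19, 10.1.3–10.1.4]. It states that if a map is differentiable at a fixed point and its derivative has spectral radius $\rho<1$, then the point is attracting, and the supremum of $\limsup_\ell\|\text{error}_\ell\|^{1/\ell}$ over orbits converging to it equals $\rho$.

It remains to compare $\mathcal A_\ell$ with the error of $\mathcal Z_\ell=\mathcal X_\ell*\mathcal Y_\ell^\dagger$. The tensor $\mathcal Z_\ell$ is analytic in $\mathcal A_{\ell-1}$, and
$$\mathcal U+\mathcal A_\ell=\mathcal Z_\ell*\mathcal V*(\mathcal U^\dagger*\mathcal Z_\ell*\mathcal V)^{-1}.$$
Thus $c\|\mathcal A_\ell\|_F\le\|\mathcal Z_\ell-\mathcal T\|_F\le C\|\mathcal A_{\ell-1}\|_F$, with constants depending on the instance. The two root rates agree. ∎

### D. Upper Bound on the Rate

Fix $\eta\in(0,\eta_0)$ and let $y=p^2\eta$. Constants may now depend on $\eta$ and on the subsequence. Define
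$$\varphi(t)=\frac{t(1-w-t)}{p-w-t}=t-u+\frac{u(p-w)}{p-w-t},\qquad \Gamma=\begin{pmatrix}a&\sqrt y\\ \sqrt y&b\end{pmatrix},\qquad S=\varphi(\Gamma).$$
The matrix $(p-w)I-\Gamma$ has positive diagonal, trace at most $2p$, and determinant $y_0-y\ge cp^2$. So every eigenvalue $t$ of $\Gamma$ satisfies
$$-p\le t\le p-w-cp.\tag{7}$$
Inverting that matrix gives
$$S_{11}=a-u+\frac{u(p-w)(p-\beta)}{y_0-y},\qquad S_{22}=b-u+\frac{u(p-w)(p-\alpha)}{y_0-y},\tag{8}$$
and $S_{12}=\sqrt y\,(p(1-\delta)-y)/(y_0-y)$. Multiplying the two entries in (8) by $y_0-y$ gives the two brackets in $F$. Therefore
$$\|S\|\le C,\qquad S_{12}\ge c,\qquad S_{11}S_{22}/S_{12}^2=F(y).\tag{9}$$

The next lemma accounts for the intersection $\operatorname{ran}E_0$ of the two subspaces.

**Lemma 6.** Let $t$ satisfy (7). Let $g$ have degree at most $q-1$ and satisfy $Eg=g$. Put $z=E_0g$ and $f=g-z$. Then, uniformly in $g$,
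$$\varphi(t)\|Dg\|^2\ge t\|f\|^2-\|\Pi f\|^2-o(p)\|g\|^2+\begin{cases}t\|\mathbb Ez\|^2,&t\ge0,\\ -C\|g\|\,\|E_0Dg\|,&t<0.\end{cases}$$

*Proof.* The case $t=0$ is trivial. For $t>0$, put $s=t+w+\sigma<p$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\frac{\|\Pi g\|^2}{s}\le\frac{\|\Pi f\|^2}{t}+\frac{\|\Pi z\|^2}{w+\sigma}\le\frac{\|\Pi f\|^2}{t}+\|z\|^2-\|\mathbb Ez\|^2 .$$
Multiplying the inequality of Lemma 3 by $t/s$ gives
$$(t/s)\psi(s)\|Dg\|^2\ge t\|f\|^2-\|\Pi f\|^2+t\|\mathbb Ez\|^2 .$$
Since $(t/s)\psi(s)=\varphi(t)+O(\sigma/p)$, the claim follows from (6).

Now let $t=-\tau<0$, and normalize $\|g\|=1$. Put
$$h=Dg,\qquad e=\|E_0h\|,\qquad \lambda=\frac{1-w+\tau}{p-w+\tau},\qquad \lambda'=\frac{\tau}{p-w+\tau},\qquad v=f-\lambda h .$$
The vector $v$ has degree at most $q$. We have $\lambda=O(1/p)$ and $\|E_0v\|=\lambda e$, and (6) gives $\|v\|=O(p^{-1/2})$. Lemma 2, applied to $(I-E_0)v$ and $E_0v$, yields
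$$\|\Pi v\|\le\sqrt{1-w+\sigma}\,\|v\|+\sqrt{w+\sigma}\,\|E_0v\|.$$
Squaring, and using $w+\sigma\le p$ and $\|E_0v\|\le\|v\|$, we obtain
$$\|\Pi v\|^2\le(1-w)\|v\|^2+O\big((\sigma+e)/p\big).\tag{10}$$

We have $(1-w+\tau)\lambda'=\tau\lambda$ and $\lambda-1=u/(p-w+\tau)$. Also $\|\Pi h\|^2=u\|h\|^2$ by Lemma 3. Expanding the squares therefore gives
$$(1-w+\tau)\|\Pi(f-\lambda'h)\|^2-\tau\|\Pi v\|^2=(1-w)\big(\|\Pi f\|^2-\tau\lambda(\lambda-1)\|h\|^2\big).$$
Drop the first term, and use (10), $\tau\le p$ and $1-w\ge\theta$. This gives
$$\|\Pi f\|^2\ge\tau\lambda(\lambda-1)\|h\|^2-\tau\|v\|^2-O(\sigma+e).$$
Since $\langle f,h\rangle=\|h\|^2-\langle z,E_0h\rangle$, we also have
$$\|v\|^2\le\|f\|^2+(\lambda^2-2\lambda)\|h\|^2+2\lambda e.$$
Together these imply $\|\Pi f\|^2+\tau\|f\|^2\ge\tau\lambda\|h\|^2-O(\sigma+e)$. This is the claim, because $\varphi(t)=-\tau\lambda$. ∎

Let $\mathbb V=\operatorname{ran}P\oplus\operatorname{ran}Q\subset\mathbb C^2\otimes\mathbb C^N$. Let $H$ and $M$ be the compressions to $\mathbb V$ of $S\otimes D$ and $\Gamma\otimes I$, respectively.

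**Lemma 7.** Uniformly over $\mathbb V$-valued $g=(g_1,g_2)$ of degree at most $q-1$,
$$\langle g,Hg\rangle\ge-C\|g\|\,\|(I\otimes E_0D)g\|-o(p)\|g\|^2.\tag{11}$$
If $\Gamma\succ0$, then
$$\langle g,Hg\rangle\ge\langle\mathbb Eg,M\,\mathbb Eg\rangle-o(p)\|g\|^2.\tag{12}$$

*Proof.* Put $z_i=E_0g_i$ and $f_i=g_i-z_i=E_ig_i$. For each of two real orthonormal eigenvectors $(\zeta_1,\zeta_2)$ of $\Gamma$, apply Lemma 6 to $\zeta_1g_1+\zeta_2g_2$ with the corresponding eigenvalue, and add the results.

The left sides sum to $\langle g,Hg\rangle$. Since $f_1\perp f_2$, the first two terms on the right sum to
$$a\|f_1\|^2+b\|f_2\|^2-\|\Pi f_1\|^2-\|\Pi f_2\|^2\ \ge\ a\|\mathbb Ef_1\|^2+b\|\mathbb Ef_2\|^2-\sigma\|g\|^2,$$
by Lemma 2. This proves (11). If $\Gamma\succ0$, the last terms in Lemma 6 add $\langle\mathbb Ez,(\Gamma\otimes I)\mathbb Ez\rangle$, where $z=(z_1,z_2)$. This proves (12). ∎

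**Lemma 8.** For each $\epsilon>0$, we have $\rho\le F_\infty(\eta)+\epsilon$ with overwhelming probability.

*Proof.* Fix $\kappa\in(0,1)$. With $C$ as in (11), let $Y$ be the compression to $\mathbb V$ of
$$\frac1p\,S\otimes D+\frac{C^2}{4\kappa p^2}\,I\otimes DE_0D .$$
Its entries have degree at most two. For unit $g$ of degree at most $q-1$, (11) and the arithmetic–geometric mean inequality give $\langle g,Yg\rangle\ge-2\kappa$.

By (6), the compression of $EDE$ to degree at most $q$ has norm at most $4p$. Hence $\|E_0Dg_i\|\le4p\|g_i\|$, and $\langle g,Yg\rangle$ is bounded above by a constant depending on $\kappa$. Lemma 4 shows that $Y\succeq-3\kappa I$ with overwhelming probability.

Fix such an outcome in $\mathcal G$, and take $v_1,v_2$ as in (2). The second term of $Y$ vanishes on the span of $(v_1,0)$ and $(0,v_2)$, and $p\|v_i\|^2\le1/c$. Therefore
$$\begin{pmatrix}S_{11}+3\kappa/c&S_{12}\langle Dv_1,Dv_2\rangle\\ S_{12}\langle Dv_2,Dv_1\rangle&S_{22}+3\kappa/c\end{pmatrix}\succeq0 .$$
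Taking the determinant and using (9) gives $\rho\le F(y)+O(\kappa)$. Now choose $\kappa$ small. ∎

### E. Lower Bound on the Rate

Assume that $\alpha/p$ and $\beta/p$ have positive limits. Then $\eta_1=\lim ab/p^2$ lies in $(0,\eta_0)$. For fixed $\eta\in(0,\eta_1)$, we have $\Gamma\succeq cpI$ and $cI\preceq S\preceq CI$. In particular, $H\succeq0$ always, and $H\succeq cpI$ on $\mathcal G$. For an operator on $\mathbb V$, the subscript $11$ denotes its block on $\operatorname{ran}P$.

**Lemma 9.** For fixed $\eta\in(0,\eta_1)$, we have $N^{-1}\operatorname{tr}\big(E_1(H^{-1})_{11}\big)\to1$ in probability.

*Proof.* Fix $\kappa\in(0,1)$ and let $R=(H+\kappa pI)^{-1}$. The constants below do not depend on $\kappa$.

*Step 1: an operator bound.* By (6), there is a constant $C_0$ such that the quadratic form of $R^{-1}$ lies between $\kappa p$ and $C_0p$ on unit vectors of degree at most $q$. Put $\Delta=I-R^{-1}/(C_0p)$. For a constant unit vector $v\in\mathbb V$, the compression argument of Lemma 4 gives $\|\Delta^qv\|\le(1-\kappa/C_0)^q=o(1)$. The vector
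$$g=(I-\Delta^q)Rv=(C_0p)^{-1}\sum_{j<q}\Delta^jv$$
has degree at most $q-1$. For large $N$, the term $\kappa p$ absorbs the error in (12). Since $\|R\|\le1/(\kappa p)$ for every outcome,
$$\begin{aligned}\langle v,Rv\rangle&=2\operatorname{Re}\langle v,g\rangle-\langle g,R^{-1}g\rangle+\langle\Delta^qv,R\Delta^qv\rangle\\&\le2\operatorname{Re}\langle v,\mathbb Eg\rangle-\langle\mathbb Eg,M\,\mathbb Eg\rangle+o(1/p).\end{aligned}$$
Maximizing over the value of $\mathbb Eg$ gives
$$\mathbb ER\preceq M^{-1}+o(1/p)I.\tag{13}$$

*Step 2: the bound is nearly attained in trace.* Let $J_x:\mathbb V\to\mathbb C^2$ evaluate both components at the coordinate $x$. Then $\sum_xJ_x^*J_x=I$ and $H=\sum_{x\in\Omega}J_x^*SJ_x$. The operator $M$ acts as $a$ on $\operatorname{ran}E_1\oplus0$, as $b$ on $0\oplus\operatorname{ran}E_2$, and as $\Gamma\otimes I$ on $\mathbb C^2\otimes\operatorname{ran}E_0$. Define
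$$G=\frac1N\sum_xJ_x(\mathbb ER)J_x^*,\qquad G_*=\frac1N\sum_xJ_xM^{-1}J_x^*=I+w\Gamma^{-1}.$$
Since $\dim\mathbb V\le2pN$, (13) gives $G\preceq G_*+o(1)I\preceq CI$.

Let $R_x$ be $R$ with $x$ removed from $\Omega$, and put
$$X_x=S^{1/2}J_xR_xJ_x^*S^{1/2},\qquad B_x=pX_x(I+X_x)^{-1}.$$
These matrices are independent of $1_{x\in\Omega}$, and $0\preceq B_x\prec pI$. By the Woodbury identity, $S^{1/2}J_xRJ_x^*S^{1/2}$ equals $B_x/p$ if $x\in\Omega$, and equals $X_x$ otherwise. Since $B_x+uX_x=\psi(B_x)$, we obtain
$$\frac1N\sum_x\mathbb E\,\psi(B_x)=S^{1/2}GS^{1/2},\qquad \frac1N\sum_x\mathbb E\operatorname{tr}B_x=\frac{\mathbb E\operatorname{tr}(HR)}N=\alpha+\beta-\kappa p\operatorname{tr}G.\tag{14}$$

The matrix $B_*=\Gamma+wI$ satisfies $\psi(B_*)=S^{1/2}G_*S^{1/2}$ and $\operatorname{tr}B_*=\alpha+\beta$. The function $\psi$ is increasing and convex on $[0,p)$, so its inverse is concave. Klein's inequality states that a concave trace function lies below its tangent. Applied to the inverse of $\psi$, it gives
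$$\operatorname{tr}B_x\le\operatorname{tr}B_*+\operatorname{tr}\big[\psi'(B_*)^{-1}\big(\psi(B_x)-\psi(B_*)\big)\big].$$
Put $W=S^{1/2}\psi'(B_*)^{-1}S^{1/2}$. Averaging and using (14), we get
$$\operatorname{tr}\big[W(G_*-G)\big]\le\kappa p\operatorname{tr}G\le C\kappa p .$$

Since $\psi'(s)=1+up/(p-s)^2$, (7) implies $cpI\preceq W\preceq CpI$. Together with $G_*-G\succeq-o(1)I$, this yields
$$N^{-1}\operatorname{tr}(M^{-1}-\mathbb ER)=\operatorname{tr}(G_*-G)\le C\kappa+o(1).$$
By (13), the operator $M^{-1}-\mathbb ER$ is positive semidefinite up to $o(1/p)I$. Restricting it to $\operatorname{ran}E_1\oplus0$, where $M^{-1}$ has trace $N$, gives
$$\mathbb E\,N^{-1}\operatorname{tr}(E_1R_{11})=1+O(\kappa)+o(1).$$

*Step 3: concentration.* Adding or removing one sample changes $R$ by an operator of rank at most two and norm at most $1/(\kappa p)$. By the Efron–Stein inequality, the variance of $N^{-1}\operatorname{tr}(E_1R_{11})$ is at most $4/(\kappa^2pN)$, which tends to zero. On $\mathcal G$ we have $\|R-H^{-1}\|\le C\kappa/p$, so replacing $R$ by $H^{-1}$ changes this normalized trace by $O(\kappa)$. Let $N\to\infty$ and then $\kappa\to0$. ∎

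**Lemma 10.** If $\rho_1<\min_{(0,\eta_0]}F_\infty$, then $\mathbb P(\mathcal G\cap\{\rho\le\rho_1\})\to0$.

*Proof.* Work on $\mathcal G$. Let $K_1=PDP$ on $\operatorname{ran}P$ and $K_2=QDQ$ on $\operatorname{ran}Q$. The Schur complement formula and (9) give
$$(H^{-1})_{11}=S_{11}^{-1}K_1^{-1/2}\big(I-Z/F(y)\big)^{-1}K_1^{-1/2},\qquad Z=K_1^{-1/2}PDQK_2^{-1}QDPK_1^{-1/2}.$$
The isometry $DK_1^{-1/2}$ identifies $Z$ with $P_DQ_D$ on $D\operatorname{ran}P$, in the notation of Appendix C. For $v\in\operatorname{ran}E_1$, it sends $K_1^{-1/2}v$ to $DK_1^{-1}v$, and $E_0DK_1^{-1}v=E_0v=0$. This vector thus lies in the invariant subspace orthogonal to $D\operatorname{ran}E_0$, where the spectrum is contained in $[0,\rho]$.

By the spectral theorem, there is a positive measure $\mu_N$ on $[0,\rho]$, not depending on $y$, such that
$$S_{11}\cdot N^{-1}\operatorname{tr}\big(E_1(H^{-1})_{11}\big)=\int\frac{d\mu_N(x)}{1-x/F(y)} .$$
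Its mass is $N^{-1}\operatorname{tr}(E_1K_1^{-1})\le C$.

Suppose that the lemma fails. By a diagonal argument, along a subsequence we can choose outcomes in $\mathcal G\cap\{\rho\le\rho_1\}$ for which the convergence in Lemma 9 holds at every rational $\eta\in(0,\eta_1)$. Along a further subsequence, $\mu_N$ converges weakly to a measure $\mu$ on $[0,\rho_1]$. For those rational $\eta$, (8) gives
$$\int\frac{d\mu(x)}{1-x/F_\infty(\eta)}=\lim(a-u)+\frac{c_*}{\eta_0-\eta},\qquad c_*=\lim\frac{u(p-w)(p-\beta)}{p^2}>0 .$$

Both sides are real analytic on $(0,\eta_0)$, because $F_\infty>\rho_1$ there. They therefore agree on the whole interval. At an interior minimizer of $F_\infty$, the left side has derivative zero, while the right side has positive derivative. This is a contradiction. ∎

### F. Gaussian Factors and the Circular Matrix

Let $P_l$ and $Q_l$ be the Fourier slices of $\mathcal U*\mathcal U^\dagger$ and $\mathcal V*\mathcal V^\dagger$, and let $\omega=e^{2\pi\mathrm i/k}$. For $\chi\in\mathbb Z_k$, let $Q^\chi$ act on complex tensors by multiplying the $l$-th Fourier slice on the right by $Q_{l-\chi}$. Then $Q^0=Q$. Each $(P,Q^\chi)$ is a pair of commuting orthogonal projections with the traces required in Appendix A.

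**Lemma 11.** For Gaussian factors with $rk\ge\log N$, with probability $1-O(1/N)$ all pairs $(P,Q^\chi)$ have $\nu\le C\sqrt{\log N/(rk)}$.

*Proof.* The projections $P_l$ with $0\le l\le k/2$ are independent, and $P_{-l}=\overline{P_l}$. Each is uniform on the real Grassmannian if $2l=0$ in $\mathbb Z_k$, and on the complex Grassmannian otherwise. Put $d=1$ or $d=2$ in these two cases.

For a unit vector $v$ over the corresponding field, $\langle v,P_lv\rangle$ has the law of $B=\gamma_1/(\gamma_1+\gamma_2)$. Here $\gamma_1,\gamma_2$ are independent gamma variables with shapes $dr/2$ and $d(m-r)/2$. Since $B$ is independent of $\gamma_1+\gamma_2$, we have $B=\mathbb E[2\gamma_1/(dm)\mid B]$. Jensen's inequality and the gamma moment generating function give
$$\mathbb Ee^{t(B-\alpha)}\le e^{2rt^2/m^2}\qquad(|t|\le m/4).$$

By polarization, $P_l(i,i')-\alpha1_{i=i'}$ is a bounded linear combination of at most four such centered variables. Split the frequencies into two independent families and apply Chernoff's bound to real and imaginary parts. For any fixed coefficients $|c_l|\le1$,
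$$\Big|\frac1k\sum_lc_l\big(P_l(i,i')-\alpha1_{i=i'}\big)\Big|\le C\alpha\sqrt{\frac{\log N}{rk}}\tag{15}$$
with probability $1-O(N^{-4})$. The same holds for $Q_l$ with $\beta$ in place of $\alpha$.

The entries of $P-\alpha I$ and $Q^\chi-\beta I$ have this form. So do those of $(P-\alpha I)Q^\chi$, with $c_l=\omega^{l(s-s')}Q_{l-\chi}(j',j)$, after conditioning on the second Gaussian factor. Finally,
$$PQ^\chi-\alpha\beta I=(P-\alpha I)Q^\chi+\alpha(Q^\chi-\beta I).$$
A union bound over $O(kN^2)$ entries finishes the proof, since $\alpha,\beta\le\delta$. ∎

*Proof of Corollary 1.* On the event of Lemma 11 we have $\nu\log N\to0$, so part 1 follows by conditioning on $\mathcal T$.

In part 2, Chebyshev's inequality gives $|\Omega|<\delta N$ with probability tending to one. The law of $\mathcal T$ is absolutely continuous on the manifold of Section II, since multiplication of full-rank factors is a submersion. For each of the finitely many sets $\Omega$, the analytic map $\mathcal Z\mapsto D\mathcal Z$ has locally constant rank almost everywhere on this manifold. By the constant rank theorem, its fiber through $\mathcal T$ almost surely has dimension at least $\delta N-|\Omega|$. ∎

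*Proof of Theorem 2.* The complex $mk\times nk$ matrices are the orthogonal sum, over $\chi\in\mathbb Z_k$, of the spaces of matrices
$$Z((i,s),(j,t))=\omega^{\chi t}\mathcal Z(i,j,s-t),\qquad \mathcal Z\in\mathbb C^{m\times n\times k}.$$
On each space, restriction to $\Omega^c$ acts on $\mathcal Z$ as $D$, and the column projection of $T^c$ acts as $P$. Write $\mathcal Q=\mathcal V*\mathcal V^\dagger$. The row projection sends $Z$ to the matrix with entries
$$\omega^{\chi t}\sum_{j',\tau}\mathcal Z(i,j',s-t-\tau)\,\omega^{\chi\tau}\mathcal Q(j',j,\tau),$$
so it acts as $Q^\chi$.

Sampling is therefore injective on the matrix tangent space exactly when it is injective for every pair $(P,Q^\chi)$. In that case, the quantity (2) for the matrix problem is $\max_\chi\rho_\chi$, where $\rho_\chi$ is (2) for the pair $(P,Q^\chi)$.

Condition on a tensor in the event of Lemma 11. Apply Lemma 5 and claim 1 of Theorem 3 to the index $\chi$ with the largest failure probability at each $N$. That probability is $o(1/N)$, so a union bound over the $k\le N$ indices gives injectivity and $\max_\chi\rho_\chi\le\rho_*+\epsilon$ with probability tending to one. Claim 2 with $\chi=0$ gives the lower bound. Lemma 1, applied to $T^c$ as a tensor with tubes of length one, completes the proof. ∎
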